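# Generating Sets Determine the Reproducing Kernel Hilbert Space of an Entire Radial Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** A set of centers generates a reproducing kernel Hilbert space (RKHS) if the kernel functions at these centers span a dense subspace. On an interval, every infinite set generates the RKHS of every analytic radial kernel. We show that in higher dimensions the generating sets of an entire radial kernel determine its RKHS. For an arbitrary analytic radial kernel they determine the convergence radius, but for inverse multiquadrics they do not determine the space. The proof rests on a general theorem: a Banach space of entire functions is determined by its zero sets, up to a zero-free factor.

**Keywords** Reproducing kernel Hilbert space · Radial kernel · Uniqueness set · Entire function · Rigidity

**Mathematics Subject Classification** 46E22 · 32A60 · 30H20 · 68T05

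## 1 Introduction

A kernel method works in the span of the kernel functions at its centers. Whether the centers suffice to recover the whole RKHS depends both on their position and on the kernel. This article is about the dependence on the kernel.

We use the setting of Sun and Zhou [11]. The set $X\subset\mathbb R^n$ is compact and is the closure of its nonempty interior, and $D=\max_{x,y\in X}|x-y|^2$. For a Mercer kernel $K$ on $X$, write $\mathcal H_K$ for its real RKHS and $K_x=K(x,\cdot)$. For $\overline x\subseteq X$ put $\mathcal H_{K,\overline x}=\overline{\operatorname{span}}\{K_x:x\in\overline x\}$.

**Definition 1** An *analytic radial kernel* is a Mercer kernel $K(x,y)=\varphi(|x-y|^2)$ with $\varphi$ nonconstant and real analytic on $[0,D]$. We denote by $r_K$ the convergence radius of the Taylor series of $\varphi$ at $0$, and call $K$ *entire* if $r_K=\infty$. A set $\overline x$ *generates* $\mathcal H_K$ if $\mathcal H_{K,\overline x}=\mathcal H_K$. The family of generating sets is denoted by $\mathcal G(K)$.

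By the reproducing property, $\overline x\in\mathcal G(K)$ exactly when no nonzero member of $\mathcal H_K$ vanishes on $\overline x$.

Sun and Zhou proved that when $X$ is an interval, every infinite set is generating. For $n\ge2$ they gave two obstructions: hyperplanes and, for Gaussians of every width, algebraic varieties [11, Sect. 3]. These results do not distinguish one kernel from another. We therefore ask: *how much of the kernel can be recovered from $\mathcal G(K)$?* On an interval, all analytic radial kernels with infinite dimensional RKHS have the same generating sets. Our first main result shows that the answer is quite different in higher dimensions.

**Theorem 1** *Let $n\ge2$, let $K$ and $L$ be analytic radial kernels on $X$, and let $K$ be entire. The following are equivalent:*

1. *$\mathcal G(K)=\mathcal G(L)$.*
2. *$\mathcal H_K=\mathcal H_L$ as sets.*
3. *$CK-L$ and $CL-K$ are positive semidefinite for some $C>0$.*

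*If these conditions fail, every ball in $X$ contains a convergent sequence which generates exactly one of the two spaces.*

The theorem places no regularity condition on the spectral measure $\mu_K$, whose Fourier transform is $\varphi(|x|^2)$. It covers Gaussians, Bessel kernels and all band-limited radial kernels. Its proof also yields the following example.

**Example 1** For each $\sigma_0>0$ there is a convergent sequence in $X$ which generates the RKHS of $\exp\{-|x-y|^2/\sigma^2\}$ if and only if $\sigma>\sigma_0$.

Our second main result concerns kernels that are not entire.

**Theorem 2** *Let $n\ge2$ and let $K,L$ be analytic radial kernels on $X$.*

1. *If $r_K<r_L$, some set generates $\mathcal H_L$ but not $\mathcal H_K$. Thus $\mathcal G(K)$ always determines $r_K$.*
2. *Suppose $d\mu_K=w(|\xi|)\,d\xi$, where $w\in C^1(0,\infty)$ is positive and nonincreasing, and $\lim_{s\to\infty}w'(s)/w(s)$ exists in $[-\infty,0]$. If $K$ is not entire, then $\mathcal G(K+1)=\mathcal G(K)$ although $\mathcal H_{K+1}\ne\mathcal H_K$.*

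So for a kernel with a spectral density as in (2), the generating sets determine the RKHS if and only if the kernel is entire.

**Example 2** Let $\varphi(t)=(c^2+t)^{-\beta}$ with $c,\beta>0$. Then $r_K=c^2$, and $w(s)$ is a multiple of $s^\kappa\mathbf K_\kappa(cs)$, where $\kappa=\beta-n/2$ and $\mathbf K_\kappa$ is the modified Bessel function [12]. Hence $w'(s)/w(s)=-c\,\mathbf K_{\kappa-1}(cs)/\mathbf K_\kappa(cs)\to-c$. The generating sets determine $c$, but are unchanged when $1$ is added to the kernel. Adding $1$ to a Gaussian does change them, by Theorem 1.

The main tool for Theorem 1 does not involve kernels.

**Definition 2** A *Banach space of entire functions* is a nonzero Banach space consisting of entire functions on $\mathbb C^n$, with continuous point evaluations. If the scalars are real, its members are required to be real on $\mathbb R^n$. We say that $f$ *divides* $F$ if $F=gf$ with $g$ entire.

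**Theorem 3** *Let $n\ge1$ and let $B_1,B_2$ be Banach spaces of entire functions over the same scalars. Let $A_i$ be the set of members of $B_i$ which divide a nonzero member of the other space. If $A_i$ is nonmeager in $B_i$ for $i=1,2$, then $B_2=gB_1$ for a zero-free entire function $g$.*

Zero sets are known to separate the members of particular families of spaces in one variable. See Horowitz [4] and Shapiro [9] for Bergman spaces, and Zhu [13] for Fock spaces. The closest result we know is due to Lyons and Zhai [7], who treat weighted $L^p$ spaces with radial weights and, answering a question of Zhu, show that the zero sets of Fock spaces depend on $p$. The recent preprints [5, 6] give criteria for zero and uniqueness sequences of the classical Fock space. Theorem 3 assumes no symmetry, integral form of the norm or growth restriction. Its conclusion resembles Calabi's rigidity theorem in the form given by Sodin [10], where the hypothesis is instead equality of the expected zero distributions of two Gaussian analytic functions. We take from [7, 9] the idea of combining Jensen's formula with averaging over functions.

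For Theorem 1 there is a further difficulty: a generating set sees only a bounded real piece of a complex zero set. We overcome it by an irreducibility argument for the derivatives $D^\alpha K_x$ studied in [11].

Theorems 2, 3 and 1 are proved in Sects. 2, 3 and 4, respectively. After a translation, we assume that $0$ is an interior point of $X$.

**Remark 1** We do not classify the kernels that are not entire. In particular, we do not know whether $\mathcal G(K)$ determines $\beta$ in Example 2.

## 2 Generating Sets and the Convergence Radius

We begin with the standard Fourier description of $\mathcal H_K$.

**Lemma 1** *For an analytic radial kernel $K$ there is a finite positive rotation-invariant measure $\mu=\mu_K$ with $\varphi(|x|^2)=\int e^{ix\cdot\xi}\,d\mu(\xi)$ for $|x|^2\le D$. We have $(-1)^k\varphi^{(k)}(0)>0$ for all $k$, and*

$$\sqrt{r_K}=\sup\Big\{s:\int e^{s|\xi|}\,d\mu<\infty\Big\}.\tag{2.1}$$

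*The space $\mathcal H_K$ consists of the restrictions to $X$ of the functions*

$$f(z)=\int e^{iz\cdot\xi}h(\xi)\,d\mu(\xi),\qquad h\in L^2(\mu),\quad h(-\xi)=\overline{h(\xi)},\tag{2.2}$$

*and $\|f\|_K=\|h\|_{L^2(\mu)}$. These functions are holomorphic for $|\operatorname{Im}z|<\sqrt{r_K}/2$, and evaluations at such points are continuous.*

*Proof* Rudin [8] proved that a continuous radial function which is positive definite on a ball extends to a continuous positive definite function on $\mathbb R^n$. Bochner's theorem and averaging over rotations give $\mu$ and the representation for small $|x|$. Since $\varphi$ is smooth, all moments of $\mu$ exist, and

$$\frac{(-1)^k\varphi^{(k)}(0)}{k!}=\frac1{(2k)!}\int\xi_1^{2k}\,d\mu,\qquad \sum_{k\ge0}\frac{|\varphi^{(k)}(0)|}{k!}s^{2k}=\int\cosh(s\xi_1)\,d\mu.\tag{2.3}$$

These moments are positive because $\varphi$ is nonconstant. For each $\varepsilon>0$, a fixed positive fraction of every sphere about $0$ satisfies $\xi_1\ge(1-\varepsilon)|\xi|$. So (2.3) gives (2.1). The Fourier transform of $\mu$ is therefore real analytic, and the representation persists for $|x|^2\le D$.

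The last sentence of the lemma follows from (2.1) and the Schwarz inequality. In particular, a function (2.2) vanishing on $X$ has $h=0$. Finally, the choice $h(\xi)=e^{-ix\cdot\xi}$ shows that the space (2.2) has reproducing kernel $K$ on $X$. □

We identify members of $\mathcal H_K$ with their extensions (2.2). We shall also use the derivative reproducing property [11, Lemma 1]:

$$D^\alpha K_0\in\mathcal H_K,\qquad \langle f,D^\alpha K_0\rangle_K=(-1)^{|\alpha|}D^\alpha f(0).\tag{2.4}$$

In particular $x_n\varphi'(|x|^2)\in\mathcal H_K$.

*Proof of Theorem 2* (1) Put $\rho=\sqrt{r_K}/2$ and $\rho'=\sqrt{r_L}/2$, and choose $b$ with $\rho<b<\min\{2\rho,\rho'\}$. Let $\mu=\mu_K$ and $S_k=\{k\le|\xi|<k+1\}$. By (2.1), the set $I=\{k\in\mathbb N:\mu(S_k)\ge e^{-2bk}\}$ is infinite. The function

$$h=\sum_{k\in I}\frac{e^{-bk-\sqrt k}}{\mu(S_k)}\mathbf 1_{S_k}$$

belongs to $L^2(\mu)$. The corresponding member of $\mathcal H_K$ is radial, and we write it as $\chi(|x|^2)$.

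Apply (2.3) and (2.1) to the measure $\nu=h\mu$. They show that $\chi(-t)$ is a power series with positive coefficients and convergence radius $b^2$. By Pringsheim's theorem, $\chi$ has no analytic continuation through $-b^2$. However, $\chi(-s^2)=\int\cosh(s\xi_1)\,d\nu$ and $\int|\xi|^je^{b|\xi|}\,d\nu<\infty$ for all $j$. Hence $\chi$ is $C^\infty$ up to $-b^2$.

By Lemma 1, $\varphi'<0$ on $(-r_K,0]$, and this interval contains $-b^2$. Choose $t_0\in(0,b^2)$ such that $\varphi'<0$ on $[-b^2,t_0]$ and $\{|x|^2\le t_0\}\subset X$. Put $\gamma=\varepsilon\chi/\varphi'$, with $\varepsilon>0$ so small that

$$\gamma^2<\min\{t_0/2,\ \rho'^2-b^2\}\quad\text{on }[-b^2,t_0].\tag{2.5}$$

Consider the connected real analytic hypersurface

$$\overline x=\Big\{\big(\sqrt{t-\gamma(t)^2}\,\omega,\ \gamma(t)\big):\ t_0/2<t<t_0,\ \omega\in S^{n-2},\ \omega_1>0\Big\}.\tag{2.6}$$

The function $x_n\varphi'(|x|^2)-\varepsilon\chi(|x|^2)$ belongs to $\mathcal H_K$ and vanishes on $\overline x$ but not at $0$. So $\overline x\notin\mathcal G(K)$.

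Suppose that a nonzero $F\in\mathcal H_L$ vanishes on $\overline x$. Choose $\omega$ as in (2.6) with $F(s\omega,y)\not\equiv0$. On the tube $|\operatorname{Im}s|^2+|\operatorname{Im}y|^2<\rho'^2$, evenness in $s$ allows us to write

$$F(s\omega,y)F(-s\omega,y)=G(s^2+y^2,y).$$

Here $G\not\equiv0$ is holomorphic on a connected open set containing all real $(t,y)$ with $y^2-t<\rho'^2$. By (2.5), this set contains the graph of $\gamma$ over $[-b^2,t_0]$. The function $G(t,\gamma(t))$ vanishes on $(t_0/2,t_0)$, and hence on $(-b^2,t_0)$.

By the Weierstrass preparation theorem and Puiseux's theorem, the zeros of $G$ near $(-b^2,\gamma(-b^2))$ with $t>-b^2$ lie on finitely many convergent branches

$$y=\sum_{j\ge0}c_j(t+b^2)^{j/q}.$$

Since $\gamma$ is continuous at $-b^2$ and analytic to its right, it coincides there with one of these branches. Since it is $C^\infty$ up to $-b^2$, only integer exponents occur. Thus $\gamma$, and with it $\chi=\gamma\varphi'/\varepsilon$, continues analytically through $-b^2$. This contradiction shows that $\overline x\in\mathcal G(L)$.

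(2) If $w'/w\to-\infty$, then $K$ is entire by (2.1). So the limit is finite, and $\log w$ is Lipschitz on $[1,\infty)$. The kernel $K+1$ has spectral measure $\nu=\mu_K+\delta_0$. With $B_\xi$ the open unit ball about $\xi$, we have

$$\nu(B_\xi)\le Cw(|\xi|),\qquad\xi\ne0.$$

This follows from the Lipschitz bound for $|\xi|\ge2$, and from $w(|\xi|)\ge w(2)$ otherwise.

Let $g(x)=\int_{B_0}e^{ix\cdot\xi}\,d\xi$. If $f\in\mathcal H_{K+1}$ corresponds to $h\in L^2(\nu)$, then $g(x)f(x)=\int e^{ix\cdot\xi}q(\xi)\,d\xi$ with $q(\xi)=\int_{B_\xi}h\,d\nu$. By the Schwarz inequality,

$$\int\frac{|q(\xi)|^2}{w(|\xi|)}\,d\xi\le C\int\!\!\int_{B_\xi}|h|^2\,d\nu\,d\xi<\infty.$$

Hence $g\mathcal H_{K+1}\subseteq\mathcal H_K\subseteq\mathcal H_{K+1}$. By analyticity $gf\ne0$ whenever $f\ne0$, so the two spaces have the same generating sets. Members of $\mathcal H_K$ tend to zero at infinity in $\mathbb R^n$ by the Riemann–Lebesgue lemma, so $1\in\mathcal H_{K+1}\setminus\mathcal H_K$. □

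## 3 Zero Sets in Banach Spaces of Entire Functions

Let $M_R$ denote the mean over the ball $\{|z|<R\}\subset\mathbb C^n$. For an entire function $f\not\equiv0$, put $m(f,R)=M_R(\log|f|)$. We need two standard facts; see [3, Chaps. III and IV].

(a) The function $m(f,R)$ is finite and nondecreasing in $R$. If $f$ has a zero, then $\liminf_{R\to\infty}m(f,R)/\log R>0$. Indeed, the spherical mean of $\log|f|$ is then a nonconstant, nondecreasing, convex function of $\log R$.

(b) If $f_k\to f\not\equiv0$ locally uniformly, then $\log|f_k|\to\log|f|$ in $L^1_{\rm loc}$.

Let $B$ be a Banach space of entire functions. By the uniform boundedness principle, its unit ball is locally uniformly bounded. We may therefore define

$$J(R)=\sup_{\|f\|=1}m(f,R),\qquad d(f,R)=J(R)-m(f,R).$$

The deficiency $d(f,R)$ is at least $-\log\|f\|$, and by (b) it is continuous on $B\setminus\{0\}$.

The next lemma shows that functions of small deficiency have similar moduli, and that a typical function often has small deficiency. Its first part uses the averaging behind Cartan's formula in value distribution theory.

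**Lemma 2** (1) *For nonzero $f,h\in B$,*

$$M_R\big(\big|\log|f/h|\big|\big)\le d(f,R)+d(h,R)+2\log(2\|f\|+2\|h\|).$$

(2) *Let $R_k>0$ and $\lambda_k\to\infty$. All $f\in B$ outside a meager set satisfy $d(f,R_k)<\lambda_k$ for infinitely many $k$.*

(3) *An entire function $g$ with $gB\subseteq B$ is constant.*

*Proof* For $a,b\in\mathbb C$, Jensen's formula gives

$$\frac1{2\pi}\int_0^{2\pi}\log|a\cos\theta+b\sin\theta|\,d\theta=\log\frac{\max\{|a+ib|,|a-ib|\}}2\ge\log\frac{\max\{|a|,|b|\}}2,\tag{3.1}$$

$$\frac1{2\pi}\int_0^{2\pi}\log|a+b\cos\theta|\,d\theta\ge\log\frac{|b|}2.\tag{3.2}$$

(1) Apply (3.1) to $f(z)$ and $h(z)$ and take the mean in $z$. Since $\|f\cos\theta+h\sin\theta\|\le\|f\|+\|h\|$, we obtain

$$M_R\big(\log\max\{|f|,|h|\}\big)\le J(R)+\log(2\|f\|+2\|h\|).$$

Now use $\big|\log|f/h|\big|=2\log\max\{|f|,|h|\}-\log|f|-\log|h|$.

(2) Given $f\in B$, $R>0$ and $\varepsilon>0$, choose $h$ with $\|h\|=1$ and $m(h,R)>J(R)-\log2$. By (3.2), some $\theta$ satisfies

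$$d(f+\varepsilon h\cos\theta,R)<\log(4/\varepsilon).$$

This bound does not depend on $R$. Hence each of the open sets $\bigcup_{k\ge l}\{f\ne0:d(f,R_k)<\lambda_k\}$ is dense, and we take their intersection over $l$.

(3) By the closed graph theorem, multiplication by $g$ has finite norm $C$ on $B$. Fix $f\ne0$ in $B$. The bounds $|g(z)^kf(z)|\le C_zC^k\|f\|$ give $|g(z)|\le C$ wherever $f(z)\ne0$. So $g$ is bounded, and Liouville's theorem applies. □

*Proof of Theorem 3* Write $J_i$ and $d_i$ for the quantities attached to $B_i$. If $f\in A_1$ and $F=gf\in B_2\setminus\{0\}$, then

$$m(g,R)+d_2(F,R)=d_1(f,R)+J_2(R)-J_1(R).\tag{3.3}$$

Both terms on the left are bounded below for $R\ge1$.

We first show that $J_1-J_2$ is bounded for large $R$. Suppose that $\lambda_k=\frac12(J_1-J_2)(R_k)\to\infty$ for some $R_k\to\infty$. Since $A_1$ is nonmeager, Lemma 2(2) gives $f\in A_1$ with $d_1(f,R_k)<\lambda_k$ infinitely often. For these $k$ the right side of (3.3) is less than $-\lambda_k$, which is impossible. The opposite bound follows by symmetry.

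Next we show that one factor $g$ serves for many functions $f$. By Lemma 2(2), there are $f_1\in A_1$ and $1<R_k\to\infty$ such that $d_1(f_1,R_k)<\sqrt{\log R_k}$ for every $k$. Fix $F_1=g_1f_1\in B_2\setminus\{0\}$. By the same lemma, the set

$$A'=\{f\in A_1:\ d_1(f,R_k)<\sqrt{\log R_k}\ \text{ for infinitely many }k\}$$

is nonmeager. Take $f\in A'$ and $F=gf\in B_2\setminus\{0\}$. Along the indices just specified, (3.3) gives

$$m(g,R_k)=O\big(\sqrt{\log R_k}\big),\qquad d_2(F,R_k)=O\big(\sqrt{\log R_k}\big).$$

The same estimates hold for $g_1$ and $F_1$ along the whole sequence. By (a), neither $g$ nor $g_1$ has a zero. So

$$\psi=\log|g/g_1|=\log|F/F_1|-\log|f/f_1|$$

is harmonic on $\mathbb C^n$. Lemma 2(1), applied in both spaces, gives $M_{R_k}(|\psi|)=O(\sqrt{\log R_k})$ along a subsequence. The estimate $|\nabla\psi(z)|\le CR^{-1}M_R(|\psi|)$ for $|z|<R/2$ shows that $\psi$ is constant. Thus $g/g_1$ is a nonzero constant, which is real if the scalars are real. Consequently $g_1f\in B_2$.

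The space $\{f\in B_1:g_1f\in B_2\}$ is complete under the norm $\|f\|_{B_1}+\|g_1f\|_{B_2}$. It contains the nonmeager set $A'$, so it equals $B_1$ by the open mapping theorem. Hence $g_1B_1\subseteq B_2$. By symmetry, $g_2B_2\subseteq B_1$ for some zero-free $g_2$. By Lemma 2(3), $g_1g_2$ is a nonzero constant. Therefore $B_2=g_1B_1$. □

Multiplicities can be ignored when there are no common zeros.

**Corollary 1** *Let $B_1,B_2$ be complex Banach spaces of entire functions, neither having a common zero. They have the same uniqueness sets in $\mathbb C^n$ if and only if $B_2=gB_1$ with $g$ entire and zero-free.*

*Proof* Only necessity needs proof. The set of $f\in B_i$ for which $f$ and $\nabla f$ have no common zero in $\{|z|\le k\}$ is open. It is dense, by the parametric form of Sard's theorem applied to $f+\sum c_jh_j$, where finitely many $h_j\in B_i$ have no common zero in that ball. A function with this property for every $k$ divides each entire function vanishing on its zero set. So Theorem 3 applies. □

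**Remark 2** Theorem 3 fails on the disc, where all Hardy spaces have the same zero sets. It also fails for Fréchet spaces, since every entire $f$ divides the even function $f(z)f(-z)$.

## 4 Generating Sets of Entire Kernels

In this section $n\ge2$ and $K$ is entire, so $\mathcal H_K$ is a real Hilbert space of entire functions. Write $x=(x',x_n)$. Choose $\eta>0$ so small that the cylinder $\mathcal C=\{|x'|\le\eta,\ |x_n|\le\eta\}$ lies in $X$ and that $x_n\varphi'(|x|^2)/\varphi'(0)$ belongs to the open set

$$U=\{f\in\mathcal H_K:\ \partial_nf>0\text{ on }\mathcal C,\ \ f(x',-\eta)<0<f(x',\eta)\text{ for }|x'|\le\eta\}.$$

For $f\in U$, the set $\Gamma_f=\{x\in\mathcal C:f(x)=0\}$ is the graph of a real analytic function $\gamma_f$, which depends continuously on $f$.

Our aim is to pass from vanishing on $\Gamma_f$ to divisibility by $f$. We shall use the following classical argument of Hartogs type twice. Recall that a pluripolar subset of $\mathbb C^m$ meets $\mathbb R^m$ in a Lebesgue null set.

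**Lemma 3** *Let $c_j$, $j\ge1$, be holomorphic on a connected complex manifold, with $|c_j|^{1/j}$ locally uniformly bounded. Either $|c_j|^{1/j}\to0$ locally uniformly, or the set of points where $|c_j|^{1/j}\to0$ is pluripolar.*

*Proof* If the first alternative fails, a subsequence of $j^{-1}\log|c_j|$ converges in $L^1_{\rm loc}$ to a plurisubharmonic function $\psi\not\equiv-\infty$, which is the upper regularization of the upper limit of that subsequence [3, Sect. 3.2]. By Bedford and Taylor [2], such an upper limit equals its regularization outside a pluripolar set. The set $\{\psi=-\infty\}$ is also pluripolar. □

For $N\ge1$ let $V_N=\operatorname{span}\{D^\alpha K_0:|\alpha|\le N\}$. By (2.4), the union of these spaces is dense in $\mathcal H_K$. Each $V_N$ is invariant under orthogonal maps, and its members have the form

$$\sum_{k=0}^Np_k(z)\,\varphi^{(k)}(z\cdot z),\qquad\deg p_k\le k,\tag{4.1}$$

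where the $p_k$ are polynomials and $z\cdot z=\sum z_j^2$.

For $\omega\in S^{n-2}$ put $f_\omega(z_1,z_2)=f(z_1\omega,z_2)$. The space $W_N=\{f_\omega:f\in V_N\}$ does not depend on $\omega$. Let $W=W_N\oplus iW_N$, and regard its members as functions of $u=z_1+iz_2$ and $v=z_1-iz_2$. By (4.1), each $f\in W$ defines a polynomial in $u$ with entire coefficients,

$$P_f(t,u)=u^Nf(u,t/u)=\sum_{j=0}^{2N}a_j(t)u^j,\qquad a_{2N}=c\,\varphi^{(N)},\quad a_0=c'\,t^N\varphi^{(N)},\tag{4.2}$$

where $c,c'$ are constants. The next lemma plays the role of Bertini's theorem.

**Lemma 4** *For almost every $f\in W_N$, the polynomial $P_f$ has degree $2N$ and is irreducible over the field of meromorphic functions on $\mathbb C$.*

*Proof* We first find one such function in $W$. This space contains the derivatives $u^k\varphi^{(k)}(uv)$ and $v^k\varphi^{(k)}(uv)$ of $\varphi(uv)$ for $k\le N$. Put $e_j=\varphi^{(j-N)}$ for $j\ge N$, and $e_j=t^{N-j}\varphi^{(N-j)}$ for $j<N$. For small $\tau\ne0$ there is thus $f_*\in W$ with

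$$P_{f_*}(t,u)=\sum_{j=0}^{2N}(-1)^j\binom{2N}j\frac{e_j(t)}{e_j(\tau)}u^j.$$

We have $P_{f_*}(\tau,u)=(u-1)^{2N}$ and

$$\partial_tP_{f_*}(\tau,1)=\sum_{j=0}^{2N}(-1)^j\binom{2N}j\frac{e_j'(\tau)}{e_j(\tau)}.$$

Since no derivative of $\varphi$ vanishes at $0$, the right side is a meromorphic function of $\tau$ whose residue at $0$ is

$$\sum_{j<N}(-1)^j\binom{2N}j(N-j)=(-1)^{N-1}\binom{2N-2}{N-1}\ne0.$$

(Compare coefficients of $x^{N-1}$ in $(1-x)^{2N}(1-x)^{-2}$.) So $\partial_tP_{f_*}(\tau,1)\ne0$ for small $\tau\neq0$. Eisenstein's criterion, in the variable $u-1$ over the ring of germs at $\tau$, shows that $P_{f_*}$ is irreducible.

Choose $t_0$ such that $P_{f_*}(t_0,\cdot)$ has $2N$ distinct roots. The set $W^0$ of all $f\in W$ with this property is the complement of an algebraic hypersurface, and so is connected. Let $\Lambda$ be the finite covering space of $W^0$ consisting of the pairs $(f,S)$, where $S$ is a nonempty proper subset of the roots of $P_f(t_0,\cdot)$. Continue the roots in $S$ to holomorphic functions $u_j(t)$ near $t_0$, and put

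$$Q_{f,S}(t,y)=\prod_{j\in S}\big(y-a_{2N}(t)u_j(t)\big).$$

Near $t_0$, this is a factor of the monic polynomial $\widetilde P_f=a_{2N}^{2N-1}P_f(t,y/a_{2N})$, which has entire coefficients. The roots of $\widetilde P_f$ are locally bounded, so every monic factor with meromorphic coefficients has entire coefficients. It follows that $P_f$ is reducible if and only if, for some $S$, all coefficients of $Q_{f,S}$ extend to entire functions of $t$.

Every component of $\Lambda$ contains a point above $f_*$. At that point some coefficient $\sum_jc_j(f,S)(t-t_0)^j$ of $Q_{f,S}$ is not entire. The $c_j$ are holomorphic on the component, and Cauchy's estimates give the boundedness required in Lemma 3. Hence this coefficient is entire only on a pluripolar subset of the component. Projecting to $W^0$, we see that the exceptional functions form a pluripolar subset of $W$, which meets $W_N$ in a null set. □

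**Lemma 5** *Almost every $f\in V_N\cap U$ has the following property. If an entire function $F$ vanishes on $\Gamma_f$, then $\varphi^{(N)}(z\cdot z)F(z)/f(z)$ is entire.*

*Proof* For each $\omega$, the linear map $f\mapsto f_\omega$ is onto $W_N$. By Fubini's theorem, for almost every $f$ we have $f(0)\ne0$, and the conclusion of Lemma 4 holds for $f_\omega$ for almost every $\omega$. Fix such $f$ and $\omega$, and use (4.2) for $f_\omega$. Then $c\ne0$, and $c'\ne0$ by irreducibility.

Let $\Sigma\subset\mathbb C$ be the discrete set consisting of the zeros of $a_0a_{2N}$ and of the discriminant. It contains $0$. The curve

$$Y=\{(u,v):f_\omega=0,\ uv\notin\Sigma\}$$

is a $2N$-sheeted covering of $\mathbb C\setminus\Sigma$, and $f_\omega$ vanishes to first order along it. It is connected. Otherwise the roots belonging to one component would give a proper factor of $\widetilde P_{f_\omega}$, whose locally bounded coefficients would extend across $\Sigma$.

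On the real arc $(z_1,z_2)=(s,\gamma_f(s\omega))$, $0\le s\le\eta$, the function $uv=s^2+\gamma_f(s\omega)^2$ is less than $\eta^2$ at one end and at least $\eta^2$ at the other. So uncountably many points of the arc lie in $Y$. Since $F_\omega$ vanishes at them, it vanishes on $Y$. The poles of $F_\omega/f_\omega$ therefore lie in $\{uv\in\Sigma\}$.

Along a conic $uv=\tau\ne0$, the order of vanishing of $f_\omega$ is $\min_j\operatorname{ord}_\tau a_j\le\operatorname{ord}_\tau\varphi^{(N)}$. On each of the axes $u=0$ and $v=0$, the function $f_\omega$ is a polynomial of degree exactly $N$, so it does not vanish identically there. Hence $\varphi^{(N)}(uv)F_\omega/f_\omega$ is entire.

Now expand $\varphi^{(N)}(z\cdot z)F/f=\sum_jG_j$ in homogeneous polynomials near $0$. Cauchy's estimates give $|G_j(z)|^{1/j}\le C|z|$. We have shown that $|G_j|^{1/j}\to0$ on the real plane $\{(s\omega,y)\}$ for almost every $\omega$, hence almost everywhere in $\mathbb R^n$. By Lemma 3 the convergence is locally uniform on $\mathbb C^n$, so the series defines an entire function. □

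**Proposition 1** *Let $H$ be a real Hilbert space of entire functions. Suppose that, for a nonmeager set of $f\in U$, some nonzero member of $H$ vanishes on $\Gamma_f$. Then every $f$ in some nonempty open subset of $U$ divides a nonzero member of $H$.*

*Proof* For $a\in\mathbb Q^n$ and $M\in\mathbb N$, let $E_{a,M}$ be the set of $f\in U$ for which there is $F\in H$ with

$$\|F\|_H\le M,\qquad F(a)=1,\qquad F|_{\Gamma_f}=0.\tag{4.3}$$

Weakly convergent sequences in $H$ converge locally uniformly, by Montel's theorem. So weak compactness shows that $E_{a,M}$ is closed in $U$. By hypothesis, one of these sets contains a nonempty open set $U'$.

Fix $f\in U'$ and $k\in\mathbb N$. Take $N$ so large that $V_N$ meets $\{h\in U':\|h-f\|_K<1/k\}$ and has no common zero in the complex ball $\{|z|\le k\}$. The latter is possible by compactness, since at each point some derivative of $K_0$ is nonzero.

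The hypersurface $\{\varphi^{(N)}(z\cdot z)=0\}$ has at most countably many irreducible components. For each component meeting the ball, the members of $V_N$ that vanish on it form a proper subspace. Choose $f_k\in V_N\cap U'$ with $\|f_k-f\|_K<1/k$, outside these subspaces and outside the null set of Lemma 5. Let $F_k$ satisfy (4.3) for $f_k$. By Lemma 5, the polar set of $F_k/f_k$ is a union of components of the above hypersurface on which $f_k$ vanishes. Thus $F_k/f_k$ is holomorphic for $|z|<k$.

A subsequence of $F_k$ converges weakly to some $F\in H$ with $F(a)=1$. Every point of $\mathbb C^n$ is the center of a small polydisc, in suitable linear coordinates, on whose distinguished boundary $f$ has no zero. Along the subsequence, $F_k/f_k$ converges uniformly on that boundary, and hence on the polydisc by the maximum principle. So $F/f$ is entire. □

We can now prove the first main result.

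*Proof of Theorem 1* The equivalence of (2) and (3) is Aronszajn's inclusion theorem [1], and (2) clearly implies (1).

Assume (1). By Theorem 2(1), $L$ is entire. For $f\in U$, the set $\Gamma_f$ does not generate $\mathcal H_K$, so a nonzero member of $\mathcal H_L$ vanishes on it. Thus Proposition 1 applies with $H=\mathcal H_L$, and it also applies with $K$ and $L$ interchanged. Theorem 3 gives $\mathcal H_L=g\mathcal H_K$ with $g$ zero-free.

By (2.2), both spaces are invariant under $f\mapsto f(a-\cdot)$ for $a\in\mathbb R^n$. Hence $g(a-\cdot)\mathcal H_K=g\mathcal H_K$, and $g(a-z)/g(z)$ is constant in $z$ by Lemma 2(3). Taking $z=a/2$ shows that the constant is $1$. Taking $z=0$ then gives $g(a)=g(0)$. So $g$ is constant, which proves (2).

For the last assertion we may replace $X$ by a closed ball inside it, since this does not change the spaces (2.2). The argument above used (1) only for the sets (2.6) and the graphs $\Gamma_f$, formed with either kernel. So if $\mathcal H_K\ne\mathcal H_L$, one of these sets generates exactly one of the spaces. This set is a connected real analytic hypersurface or the closure of one.

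Take an analytic chart $\Phi$ of the hypersurface, defined on the unit ball of $\mathbb R^{n-1}$, and a dense sequence $\omega_j$ in $S^{n-2}$. The points $\Phi(\omega_j/k)$, $1\le j<k$, form a sequence converging to $\Phi(0)$. A real analytic function vanishing at them vanishes on a dense family of rays in the chart, and hence on the hypersurface. So the sequence generates the same spaces as the hypersurface. □

The same tools describe $\mathcal H_{K,\overline x}$ when $\overline x$ is a typical zero set.

**Corollary 2** *Let $H$ be a real Hilbert space of entire functions with $H\subsetneq\mathcal H_K$. For all $f\in U$ outside a meager set, no nonzero member of $H$ vanishes on $\Gamma_f$, and $\mathcal H_{K,\Gamma_f}=\{f\}^\perp$.*

*Proof* If the first assertion failed, Proposition 1 and Theorem 3 would give $H=g\mathcal H_K$, since each nonzero member of $H$ already belongs to $\mathcal H_K$. Then $g$ would be constant by Lemma 2(3), contradicting $H\ne\mathcal H_K$.

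Now apply the first assertion to the hyperplane $\{F\in\mathcal H_K:F(0)=0\}$. For $f$ outside a meager set, the space of functions in $\mathcal H_K$ vanishing on $\Gamma_f$ meets this hyperplane trivially, so it equals $\mathbb Rf$. □

Thus a typical $f\in U$ is determined up to a scalar by the small real piece $\Gamma_f$ of its zero set. For Fock spaces, Zhu [14] used lattices to construct full complex zero sets with this maximality property.

Finally we verify Example 1. The Gaussian of width $\sigma$ has spectral density proportional to $e^{-\sigma^2|\xi|^2/4}$, so by (2.2) its space $\mathcal H_\sigma$ decreases strictly as $\sigma$ increases. Apply Corollary 2 to the countably many inclusions $\mathcal H_{\sigma_0+1/k}\subsetneq\mathcal H_{\sigma_0}$. We obtain $f\in\mathcal H_{\sigma_0}$ for which $\Gamma_f$ generates $\mathcal H_\sigma$ for every $\sigma>\sigma_0$. For $\sigma\le\sigma_0$ it does not, since $f\in\mathcal H_\sigma$. The construction at the end of the proof of Theorem 1 replaces $\Gamma_f$ by a convergent sequence.

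## References

1. Aronszajn, N.: Theory of reproducing kernels. Trans. Am. Math. Soc. **68**, 337–404 (1950)
2. Bedford, E., Taylor, B.A.: A new capacity for plurisubharmonic functions. Acta Math. **149**, 1–40 (1982)
3. Hörmander, L.: Notions of Convexity. Birkhäuser, Boston (1994)
4. Horowitz, C.: Zeros of functions in the Bergman spaces. Duke Math. J. **41**, 693–710 (1974)
5. Hou, S., Ma, P.: On the zero sets of the Bargmann Fock space. arXiv:2609.37704 (2026)
6. Hou, S., Yang, X.: Uniqueness sequences in the Bargmann–Fock space. arXiv:2611.34659 (2026)
7. Lyons, R., Zhai, A.: Zero sets for spaces of analytic functions. Ann. Inst. Fourier **68**, 2311–2328 (2018)
8. Rudin, W.: An extension theorem for positive-definite functions. Duke Math. J. **37**, 49–53 (1970)
9. Shapiro, J.H.: Zeros of random functions in Bergman spaces. Ann. Inst. Fourier **29**(4), 159–171 (1979)
10. Sodin, M.: Zeros of Gaussian analytic functions. Math. Res. Lett. **7**, 371–381 (2000)
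11. Sun, H.-W., Zhou, D.-X.: Reproducing kernel Hilbert spaces associated with analytic translation-invariant Mercer kernels. J. Fourier Anal. Appl. **14**, 89–101 (2008)
12. Wendland, H.: Scattered Data Approximation. Cambridge University Press, Cambridge (2005)
13. Zhu, K.: Zeros of functions in Fock spaces. Complex Variables **21**, 87–98 (1993)
14. Zhu, K.: Maximal zero sequences for Fock spaces. arXiv:1110.2247 (2011)
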